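# A Short Proof of Strong Convergence of Discrete Approximations for One-Sided Lipschitzian Differential Inclusions in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donchev, Farkhi, and Mordukhovich studied Bolza problems for nonconvex differential inclusions in Hilbert spaces whose right-hand sides are compact-valued, locally bounded, almost continuous, and modified one-sided Lipschitzian. Their main theorem says that optimal solutions of penalized Euler discretizations on suitable partitions converge in $W^{1,p}$, $1\le p<\infty$, to a given relaxed intermediate local minimizer or, without endpoint constraints, to a given strong local minimizer. We give a short self-contained proof. It uses no relaxation theorem, no existence or compactness theorem for differential inclusions, and no separability of the space. Their strong approximation and Bogolyubov-type theorems follow from the same lemmas. We write the perturbed endpoint constraint through the distance function, since otherwise the discrete problems may have no solutions in infinite dimensions.

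**Keywords.** Differential inclusions; Discrete approximations; One-sided Lipschitz condition; Bolza problem; Relaxation

**Mathematics Subject Classifications.** 49J24, 49M25, 34A60

## 1 Introduction

We consider the differential inclusion
$$\dot x(t)\in F\big(t,x(t)\big)\ \text{ for a.e. } t\in T:=[0,1],\qquad x(0)=x_0, \tag{1.1}$$
in a real Hilbert space $H$, where the sets $F(t,x)$ are nonempty and compact but need not be convex. Our subject is the approximation of Bolza problems for (1.1) by the Euler scheme.

For Lipschitzian $F$, strong convergence of discrete optimal solutions was established by Mordukhovich [12]. Donchev, Farkhi, and Mordukhovich [7] extended it to the *modified one-sided Lipschitz* (MOSL) condition, recalled in (A2) below. The proof of their main result [7, Theorem 5.1] uses two strong approximation theorems, a density theorem, and a Bogolyubov-type theorem. It also uses results quoted from [4, 5] on the existence and precompactness of solutions to lower semicontinuous inclusions.

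Later, Mordukhovich and Tian [13] treated the implicit scheme for convex-valued one-sided Lipschitz inclusions in $\mathbb R^n$; their $W^{1,2}$-convergence requires graph convexity or Lipschitz continuity in addition. Filippov-type estimates for states under one-sided conditions appear in [2, 3, 6, 9]. In infinite dimensions, [3] uses a compact embedding and [9] uses separate compactness hypotheses. We know of no simpler proof of [7, Theorem 5.1] than the original one.

The proof given here rests on two observations.

1. *Compactness is automatic.* Compare Euler polygons with their own weak limit $z$. The one-sided Lipschitz inequality leaves one error term, which pairs a weakly null sequence with vectors approaching the compact set $F(t,z(t))$. This term vanishes, so the convergence is uniform.
2. *Relaxation is unnecessary for strong local minimizers.* The discrete optimal solutions can be corrected to exact trajectories with nearly the same velocities, and hence nearly the same cost. The correction iterates the lemma that also produces the Euler approximations.

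Two points in the formulation of [7, Theorem 5.1] have to be made precise. The knots must be suitably chosen when the data are discontinuous in time, as is also done in the proof in [7]. In infinite dimensions, the existence of discrete minimizers requires the closure of the perturbed endpoint set. Remark 5.2 shows that the theorem is false if either convention is dropped.

Several ingredients are borrowed. The stepwise choice of velocities followed by Gronwall's inequality comes from [6, 7]. Summable successive corrections go back to Filippov [8], and Cauchy sequences of approximate solutions are familiar from Donchev's work on one-sided Lipschitz inclusions. Testing against a weak limit is in the spirit of the monotonicity method [11]. The penalized discrete problems and Steps 1 and 3 in the proof of Theorem 5.1 follow [7, 12]. The proof of Theorem 4.2 uses the extremal aiming rule of [10].

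Section 2 contains the assumptions and three elementary lemmas. Section 3 deals with strong approximation, Section 4 with weak limits and relaxation, and Section 5 with the main theorem. Corollary 3.4 and Theorem 4.2 recover further results of [7] and are not used in the main proof.

We write $\mathbb B$ for the closed unit ball, $\|\cdot\|_p$ for the $L^p$-norm, and $\|\cdot\|_\infty$ for the supremum over all of $T$. We also put
$$(\mathcal Iu)(t):=x_0+\int_0^t u(s)\,ds .$$
Measurable functions are strongly measurable, and compact sets converge in the Hausdorff distance.

## 2 Standing Assumptions and Preliminaries

Fix an open set $U\subset H$ containing $x_0$. A *trajectory* is an absolutely continuous solution of (1.1) with values in $U$. A mapping on $T\times Y$ is *almost continuous* if it is continuous on $K\times Y$ for compact sets $K\subset T$ of measure arbitrarily close to $1$. We always assume the following.

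**(A1)** $F\colon T\times U\rightrightarrows H$ is almost continuous, and its values are nonempty compact subsets of $M\mathbb B$ for some $M\ge1$.

**(A2)** There are $L\ge0$ and a bounded, almost continuous function $f\colon T\times\mathbb R_+\to\mathbb R_+$ with $f(t,0)\equiv0$ such that the following holds for a.e. $t$. For all $x_1,x_2\in U$ and $v_1\in F(t,x_1)$, some $v_2\in F(t,x_2)$ satisfies
$$\langle x_1-x_2,v_1-v_2\rangle\le L|x_1-x_2|^2,\qquad |v_1-v_2|\le f\big(t,|x_1-x_2|\big).$$

We call such a vector $v_2$ a *partner* of $v_1$. Whenever an integrand $g$ appears, we also assume:

**(A3)** $g\colon T\times U\times V\to\mathbb R$, where $V\subset H$ contains all values of $F$, is measurable in $t$ and continuous in $(x,v)$ for a.e. $t$. Moreover, $|g(t,x,v)|\le m(t)$ with $m$ summable.

The global assumptions of [7] imply these on every bounded open $U$, after replacing $L$ by $\max\{L,0\}$ and $f$ by $\min\{f,2M\}$. The localized assumptions of [7, Section 5] imply them on an open tube around the minimizer.

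We use one selection principle, the measurable maximum theorem [1, Theorem 18.19].

**(S)** *Let $\Gamma$ be a measurable mapping from $T$ to the nonempty compact subsets of a separable metric space. Let the real function $\psi(t,v)$ be measurable in $t$ and continuous in $v$. Then $\min_{v\in\Gamma(t)}\psi(t,v)$ is measurable and is attained at a measurable selection of $\Gamma$.*

Up to a null set, (S) applies to $\Gamma(t)=F(t,y(t))$ for any measurable $y\colon T\to U$, even if $H$ is nonseparable. Indeed, by (A1) and Lusin's theorem, $\Gamma$ is continuous on each of countably many compact sets covering almost all of $T$. Its values over these sets lie in a $\sigma$-compact set.

For a partition $\Delta=\{0=t_0<\dots<t_N=1\}$, let $h$ be its mesh and $\tau(t)$ the largest knot not exceeding $t$. An *Euler polygon* on $\Delta$ is a continuous function $z$, affine between knots, such that $z(0)=x_0$, all $z(t_j)\in U$, and
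$$\dot z(t)\in F\big(t_j,z(t_j)\big)\quad\text{for } t_j<t<t_{j+1}. \tag{2.1}$$

Call a time $t$ *regular* if $F(t,\cdot)$ and $f(t,\cdot)$ are continuous and the property in (A2) holds at $t$. Almost all times are regular. A sequence of partitions $\Delta_k$ is *admissible* if $h_k\to0$, all knots in $(0,1)$ are regular, and for a.e. $t$
$$F\big(\tau_k(t),x_k\big)\to F(t,x),\quad f\big(\tau_k(t),r_k\big)\to0\quad\text{whenever } x_k\to x \text{ in } U,\ r_k\to0. \tag{2.2}$$

**Lemma 2.1. (Admissible Partitions)** *Admissible sequences exist. If $F$ and $f$ are continuous, then every sequence with $h_k\to0$ is admissible.*

**Proof.** Take compact sets $K_1\subset K_2\subset\cdots$ of regular times, with $\operatorname{mes}(T\setminus K_n)<1/n$, over which $F$ and $f$ are continuous. Let $\Delta_k$ consist of $0$, $1$, and the points $\min(K_n\cap I)$, where $n\le k$ and $I=[i/k,(i+1)/k]$ meets $K_n$. Every such interval meets $K_k$, so $h_k\le2/k$.

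Let $t\in K_n\cap[i/k,(i+1)/k)$ and $k\ge n$. The knot $a=\min(K_n\cap I)$ satisfies $a\le t$, and any knot in $(a,t]$ equals $\min(K_l\cap I)$ for some $l<n$. Hence $\tau_k(t)\in K_n$, and continuity over $K_n$ gives (2.2).

If $F$ and $f$ are continuous, then (2.2) is clear. Every time is then regular, because the values of $F$ are compact and the inequalities in (A2) pass to the limit along regular times. □

By repeating partitions and adding regular knots to the first subinterval, one can give $\Delta_k$ exactly $k$ subintervals, as in [7].

The next lemma is the only differential inequality in the main proof. Put $C:=1+2\exp(2L)\sqrt{L+M}$.

**Lemma 2.2. (Basic Estimate)** *Let $b,\delta\in(0,1]$, and let $e\colon[0,b]\to H$ be $2M$-Lipschitz with $e(0)=0$. Suppose that $|q-e|\le\delta$ on $[0,b]$ and*
$$\langle q,\dot e\rangle\le L|q|^2+\rho\quad\text{a.e.},$$
*where $\rho\ge0$ is summable. Then $|e|$ and $|q|$ are at most $C\sqrt{\delta+\|\rho\|_1}$ on $[0,b]$.*

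**Proof.** We have
$$\langle e,\dot e\rangle\le L|q|^2+\rho+2M\delta\le2L|e|^2+2(L+M)\delta+\rho .$$
Gronwall's inequality gives $|e|^2\le4(L+M)\exp(4L)(\delta+\|\rho\|_1)$. Finally, $|q|\le|e|+\sqrt\delta$. □

**Lemma 2.3. (Comparison of Costs)** *Let $z\colon T\to U$ be continuous, and let $u_k$ be measurable selections of $F(t,z(t))$. If measurable $(y_k,v_k)\colon T\to U\times V$ satisfy $y_k\to z$ and $v_k-u_k\to0$ in measure, then*
$$\int_0^1\big|g(t,y_k,v_k)-g(t,z,u_k)\big|\,dt\to0 .$$

**Proof.** Arguing by subsequences, we may assume convergence a.e. For a.e. fixed $t$, every subsequence has a further one along which $u_k(t)$ converges in the compact set $F(t,z(t))$. Along it, both values of $g$ have the same limit. Thus the integrand tends to zero a.e., and it is dominated by $2m$. □

## 3 Strong Approximation of Trajectories

This section derives both discrete and exact trajectories from one construction. The function $\theta$ below specifies whether time is frozen at the knots.

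**Lemma 3.1. (Tracking)** *Let $\Delta$ be a partition, and let $\theta$ be either the identity or $\tau$. Let $y\colon T\to U$ and $u$ be measurable, with $u(t)\in F(\theta(t),y(t))$ a.e. Suppose that, for some $\delta\in(0,1]$,*
$$\|y-\mathcal Iu\|_\infty+Mh\le\delta\quad\text{and}\quad y(T)+C\sqrt\delta\,\mathbb B\subset U .$$
*If $\theta=\tau$, suppose also that the knots in $(0,1)$ are regular, that $y(0)=x_0$, and that $y,u$ are constant on each $[t_j,t_{j+1})$. Then there is $x=\mathcal Iv$ such that $\|x\circ\tau-y\|_\infty\le C\sqrt\delta$ and, a.e.,*
$$v(t)\in F\big(\theta(t),x(\tau(t))\big),\qquad |v(t)-u(t)|\le f\big(\theta(t),|x(\tau(t))-y(t)|\big).$$
*If $\theta=\tau$, then $x$ is an Euler polygon.*

**Proof.** Suppose that $x$ has been built on $[0,t_j]$ and $x(t_j)\in U$. On $[t_j,t_{j+1})$, let $v(t)\in F(\theta(t),x(t_j))$ be a partner of $u(t)$, chosen as follows.

If $\theta=\tau$, one partner serves the whole interval; for $j=0$ take $v=u$. If $\theta$ is the identity, put $q(t)=x(t_j)-y(t)$ and apply (S) to
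$$\psi(t,v)=\max\big\{\langle q(t),v-u(t)\rangle-L|q(t)|^2,\ |v-u(t)|-f(t,|q(t)|)\big\}.$$
The minimum of $\psi(t,\cdot)$ over $F(t,x(t_j))$ is nonpositive by (A2), so the minimizer is a partner.

On $[0,t_{j+1}]$, the functions $e=x-\mathcal Iu$ and $q=x\circ\tau-y$ satisfy $|q-e|\le\delta$ and $\langle q,\dot e\rangle\le L|q|^2$. Lemma 2.2 gives $|q|\le C\sqrt\delta$ there. In particular $x(t_{j+1})\in U$, so the construction continues. □

One application with frozen time gives Theorems 3.2 and 4.3 of [7] together, in view of Lemma 2.1.

**Theorem 3.2. (Strong Approximation by Euler Polygons)** *Assume* (A1) *and* (A2)*. Let $x$ be a trajectory and $\{\Delta_k\}$ an admissible sequence. For all large $k$ there are Euler polygons $z_k$ on $\Delta_k$ such that $z_k\to x$ in $W^{1,p}(T;H)$ for every $p\in[1,\infty)$.*

**Proof.** On each interval $[t_j,t_{j+1})$ of $\Delta_k$, put
$$d_k:=\frac{x(t_{j+1})-x(t_j)}{t_{j+1}-t_j},$$
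and let $u_k$ be a point of $F(t_j,x(t_j))$ nearest to $d_k$. At every point of differentiability $t<1$ we have $d_k(t)\to\dot x(t)$. By (2.2),
$$|u_k(t)-d_k(t)|\to\operatorname{dist}\big(\dot x(t);F(t,x(t))\big)=0\quad\text{a.e.}$$
So $u_k\to\dot x$ a.e. and boundedly. Therefore
$$\delta_k:=\|x\circ\tau_k-\mathcal Iu_k\|_\infty+Mh_k\to0 .$$

Since $x(T)$ is compact in $U$, Lemma 3.1 applies for large $k$ to $(x\circ\tau_k,u_k)$ with $\theta=\tau_k$. It gives Euler polygons with $|\dot z_k(t)-u_k(t)|\le f(\tau_k(t),r_k(t))$, where $0\le r_k\le C\sqrt{\delta_k}$. By (2.2), $\dot z_k\to\dot x$ a.e., and dominated convergence finishes the proof. □

Iterating the lemma without freezing time gives exact trajectories. A *quasitrajectory* is a measurable pair $(y,u)$ with $y(T)\subset U$ and $u(t)\in F(t,y(t))$ a.e. Its *defect* is $\|y-\mathcal Iu\|_\infty$. A correction of the following kind occurs within the proofs of [7, Theorems 3.1 and 4.1], where it relies on an existence theorem for lower semicontinuous inclusions.

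**Theorem 3.3. (Correction of Quasitrajectories)** *Assume* (A1) *and* (A2)*. For every $\eta>0$ there is $\delta>0$ with the following property. If $(y,u)$ is a quasitrajectory of defect at most $\delta$ and $y(T)+\eta\mathbb B\subset U$, then some trajectory $x$ satisfies*
$$\|x-y\|_\infty\le\eta,\qquad\|\dot x-u\|_1\le\eta .$$

**Proof.** By dominated convergence,
$$\omega(r):=\int_0^1\max_{0\le s\le r}f(t,s)\,dt\to0\quad\text{as } r\downarrow0 .$$
Choose $\delta_n\in(0,1]$, $n\ge0$, with $\sum_n\big[C\sqrt{\delta_n}+\omega(C\sqrt{\delta_n})\big]\le\eta$. Put $\delta=\delta_0/2$ and $(y_0,u_0)=(y,u)$.

Suppose that $(y_n,u_n)$ has defect at most $\delta_n/2$ and that $\|y_n-y\|_\infty\le\sum_{i<n}C\sqrt{\delta_i}$. Apply Lemma 3.1 to it, with $\theta$ the identity, tolerance $\delta_n$, and a partition such that $2Mh\le\min\{\delta_n,\delta_{n+1}\}$. The resulting pair $(y_{n+1},u_{n+1}):=(x\circ\tau,v)$ is a quasitrajectory of defect at most $Mh\le\delta_{n+1}/2$, and
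$$\|y_{n+1}-y_n\|_\infty\le C\sqrt{\delta_n},\qquad\|u_{n+1}-u_n\|_1\le\omega\big(C\sqrt{\delta_n}\big).$$

These bounds are summable. So $y_n$ converges uniformly to some $x$, and $u_n$ converges in $L^1$ and a.e. to some $v$, with $\|x-y\|_\infty\le\eta$ and $\|v-u\|_1\le\eta$. In particular $x(T)\subset U$. The defects tend to zero, so $x=\mathcal Iv$. Continuity of $F(t,\cdot)$ gives $v(t)\in F(t,x(t))$ a.e. □

The semi-discrete result [7, Theorem 3.1] is a by-product.

**Corollary 3.4. (Semi-Discrete Approximations)** *Let $F$ be defined on $T\times H$ and satisfy* (A1) *and* (A2) *on every open ball centered at $x_0$, with a common $L$. Consider the derivatives of solutions to* (1.1) *and those of solutions to $\dot x(t)\in F(t,x(\tau(t)))$, $x(0)=x_0$. The Hausdorff distance between these two sets in $L^p$, $1\le p<\infty$, tends to zero as $h\to0$.*

**Proof.** Let $\mu$ bound $F(T,x_0)$. For a solution of either kind, put $e=x-x_0$, and put $q=e$ or $q=e\circ\tau$, respectively. Taking partners in $F(t,x_0)$ gives
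$$\langle q,\dot e\rangle\le L|q|^2+\mu|q|\le(L+1)|q|^2+\mu^2 .$$
Fix $R>0$ with $R^2>2(\mu^2+1)\exp(4L+4)$. As long as $|e|\le R$, we have $\dot e=O(1)$ and $q-e=O(h)$, uniformly over solutions. For small $h$ this gives $\langle e,\dot e\rangle\le2(L+1)|e|^2+\mu^2+1$. By Gronwall's inequality, $|e|$ never reaches $R$.

Let $U$ be the open ball of radius $R+1$ about $x_0$. For a trajectory $x$, Lemma 3.1 applied to $(x,\dot x)$ gives a semi-discrete solution whose derivative is within $\omega(C\sqrt{Mh})$ of $\dot x$ in $L^1$. Conversely, semi-discrete solutions exist by (S), and each gives a quasitrajectory $(x\circ\tau,\dot x)$ of defect at most $Mh$, to which Theorem 3.3 applies. Boundedness of the velocities converts these $L^1$-estimates into $L^p$-estimates. □

## 4 Weak Limits and Relaxation

The next theorem replaces the precompactness results quoted in [7]. It also moves the discrete velocities into the velocity sets along the limiting curve.

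**Theorem 4.1. (Weak Limits of Euler Polygons)** *Assume* (A1) *and* (A2)*. Let $z_k$ be Euler polygons on an admissible sequence of partitions. Suppose that $\dot z_k\to\dot z$ weakly in $L^2(T;H)$, where $z=\mathcal I\dot z$ takes values in $U$. Then $z_k\to z$ uniformly, and there are measurable selections $u_k$ of $F(t,z(t))$ with $\dot z_k-u_k\to0$ a.e.*

**Proof.** Weak convergence gives $|\dot z|\le M$ a.e. and $z_k(t)\to z(t)$ weakly for every $t$. Put
$$e_k:=z_k-z,\qquad q_k:=z_k\circ\tau_k-z,\qquad\rho_k:=\max\big\{0,\langle q_k,\dot e_k\rangle-L|q_k|^2\big\}.$$
Then $|q_k-e_k|\le Mh_k$, $q_k(t)\to0$ weakly, and $0\le\rho_k\le4M^2$.

Fix $t\in(0,1)$ that is not a knot of any partition and at which $\dot z(t)$ exists and (2.2) holds. For large $k$ the time $\tau_k(t)$ is regular. Hence $\dot z_k(t)$ has a partner $w_k\in F(\tau_k(t),z(t))$, and
$$\rho_k(t)\le\big|\langle q_k(t),w_k-\dot z(t)\rangle\big| .$$
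By (2.2), the vectors $w_k$ approach the compact set $F(t,z(t))$, so they form a relatively compact sequence. A weakly null sequence tends to zero uniformly against a compact set. Thus $\rho_k(t)\to0$.

Dominated convergence gives $\|\rho_k\|_1\to0$, and Lemma 2.2 gives $\|e_k\|_\infty\to0$. Now (2.2) yields $\operatorname{dist}(\dot z_k(t);F(t,z(t)))\to0$ a.e. By (S), we may take $u_k(t)\in F(t,z(t))$ nearest to $\dot z_k(t)$. □

To describe the relaxed problem, extend $g(t,x,\cdot)$ from $F(t,x)$ by $+\infty$, and denote its biconjugate by
$$\widehat g(t,x,v):=\sup_{a\in H}\ \min_{w\in F(t,x)}\big[g(t,x,w)+\langle a,v-w\rangle\big].$$
This function is convex and lower semicontinuous in $v$. It satisfies $\widehat g\le g$ on $F(t,x)$ and $|\widehat g|\le m(t)$ on $\overline{\mathrm{co}}\,F(t,x)$.

A *relaxed trajectory* is a solution $z\colon T\to U$ of (1.1) with $\overline{\mathrm{co}}\,F$ in place of $F$. Along it, $\widehat g(t,z,\dot z)$ is measurable by (S). Indeed, $a$ may be restricted to a countable dense subset of a separable subspace containing $F(t,z(t))$ for a.e. $t$.

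The following statement contains [7, Theorems 4.1 and 4.2]. Put $G(t,x):=\{(v,g(t,x,v))\mid v\in F(t,x)\}$.

**Theorem 4.2. (Bogolyubov-Type Relaxation)** *Assume* (A1)–(A3)*. Let $(z,s)\colon T\to U\times\mathbb R$ be absolutely continuous, start at $(x_0,0)$, and satisfy $(\dot z,\dot s)\in\overline{\mathrm{co}}\,G(t,z)$ a.e. Then there are trajectories $x_k$ such that, uniformly in $t$,*
$$x_k(t)\to z(t),\qquad\int_0^t g(r,x_k,\dot x_k)\,dr\to s(t).$$
*This applies, in particular, to every relaxed trajectory $z$ with $s(t)=\int_0^t\widehat g(r,z,\dot z)\,dr$.*

**Proof.** Given a partition, we build a selection $u$ of $F(t,z(t))$ together with
$$e(t):=\int_0^t\big[(u,g(r,z,u))-(\dot z,\dot s)\big]\,dr\in H\times\mathbb R .$$
On $[t_j,t_{j+1})$, use (S) to let $u(t)$ minimize $\langle e(t_j),(v,g(t,z(t),v))\rangle$ over $v\in F(t,z(t))$. A continuous linear functional has the same infimum on a set and on its closed convex hull, so $\langle e\circ\tau,\dot e\rangle\le0$. Since $|\dot e|\le\mu:=2(M+m)$,
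$$|e(t)|^2\le2\int_0^t\langle e-e\circ\tau,\dot e\rangle\,dr\le2\|\mu\|_1\max_j\int_{t_j}^{t_{j+1}}\mu\,dr .$$

Letting $h\to0$ gives quasitrajectories $(z,u_k)$ with vanishing defects and $\int_0^t g(r,z,u_k)\,dr\to s(t)$ uniformly. Theorem 3.3 and Lemma 2.3 now give the required $x_k$.

For the last assertion, note that $\overline{\mathrm{co}}\,G(t,x)$ is compact. Hence the epigraph of $\widehat g(t,x,\cdot)$ is $\overline{\mathrm{co}}\,G(t,x)+\{0\}\times\mathbb R_+$. It follows that $(v,\widehat g(t,x,v))\in\overline{\mathrm{co}}\,G(t,x)$ for all $v\in\overline{\mathrm{co}}\,F(t,x)$. □

## 5 Strong Convergence of Discrete Optimal Solutions

The Bolza problem $(P)$ is to minimize
$$J[x]:=\varphi\big(x(1)\big)+\int_0^1g(t,x,\dot x)\,dt$$
over trajectories with $x(1)\in\Omega\subset H$. The relaxed problem $(R)$ is to minimize $\widehat J$, defined with $\widehat g$ in place of $g$, over relaxed trajectories with $x(1)\in\Omega$.

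Let $\bar x$ be feasible for $(P)$. It is a *strong local minimizer* if, for some $\varepsilon>0$, we have $J[\bar x]\le J[x]$ for all feasible $x$ with $\|x-\bar x\|_\infty<\varepsilon$. It is a *relaxed intermediate local minimizer* (RILM) if, for some $\varepsilon>0$, we have $J[\bar x]=\widehat J[\bar x]\le\widehat J[x]$ for all $x$ feasible for $(R)$ with
$$\|x-\bar x\|_\infty<\varepsilon,\qquad\|\dot x-\dot{\bar x}\|_2^2<\varepsilon . \tag{5.1}$$
Since velocities are bounded, this covers RILMs of every rank $p\in[1,\infty)$ in the sense of [7, 12]. We add the assumption:

**(A4)** $\varphi$ is continuous on $U$, and $\Omega$ is closed around $\bar x(1)$.

Take $\varepsilon$ from the relevant definition, small enough that $U$ contains the open $\varepsilon$-ball about each $\bar x(t)$ and that $\Omega\cap(\bar x(1)+\varepsilon\mathbb B)$ is closed.

Fix any admissible sequence $\{\Delta_k\}$ and any Euler polygons $\widetilde z_k$ on $\Delta_k$ converging to $\bar x$ in $W^{1,2}$. These exist by Lemma 2.1 and Theorem 3.2. Put $\eta_k:=|\widetilde z_k(1)-\bar x(1)|$. Problem $(P_k)$ is to minimize
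$$J_k[z]:=\varphi\big(z(1)\big)+\int_0^1g\big(t,z(\tau_k(t)),\dot z(t)\big)\,dt+\|\dot z-\dot{\bar x}\|_2^2$$
over Euler polygons on $\Delta_k$, subject to
$$|z(t_j)-\bar x(t_j)|\le\varepsilon/2\ \text{ for all } j,\qquad\|\dot z-\dot{\bar x}\|_2^2\le\varepsilon/2, \tag{5.2}$$
$$\operatorname{dist}\big(z(1);\Omega\big)\le\eta_k . \tag{5.3}$$

**Theorem 5.1. (Strong Convergence to RILMs and Strong Local Minimizers)** *Let $H$ be any Hilbert space, assume* (A1)–(A4)*, and construct $(P_k)$ on admissible partitions as above. If $\bar x$ is a RILM for $(P)$, then:*

**(i)** *$(P_k)$ has an optimal solution for all large $k$.*

**(ii)** *Every sequence of optimal solutions $\bar z_k$ to $(P_k)$ converges to $\bar x$ in $W^{1,p}(T;H)$ for all $p\in[1,\infty)$.*

*Furthermore:*

**(iii)** *If $\Omega=H$, both conclusions hold for every strong local minimizer $\bar x$ of $(P)$.*

**Proof.** The first two steps do not use the minimality of $\bar x$.

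**Step 1: Existence.** The polygon $\widetilde z_k$ is feasible for large $k$. Identify a polygon with its values at the knots. The initial segments $(z(t_0),\dots,z(t_j))$ satisfying (2.1) and the first constraint in (5.2) form a compact set. This follows by induction on $j$, since $z(t_0)$ is fixed and $F(t_j,\cdot)$ is continuous and compact-valued for $0<t_j<1$. The remaining constraints are closed, and $J_k$ is continuous by dominated convergence. So the minimum is attained.

**Step 2: Freezing the state.** By optimality and Lemma 2.3,
$$J_k[\bar z_k]\le J_k[\widetilde z_k]\to J[\bar x]. \tag{5.4}$$
The velocities are bounded by $M$. So any subsequence has a further one, not relabeled, along which
$$\|\dot{\bar z}_k-\dot{\bar x}\|_2^2\to\gamma\quad\text{and}\quad\dot{\bar z}_k\to\dot z\ \text{ weakly in } L^2,\qquad z:=\mathcal I\dot z .$$
It suffices to prove $\gamma=0$, since bounded velocities that converge in $L^2$ converge in every $L^p$, $p<\infty$.

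By (5.2) and weak lower semicontinuity of norms,
$$\|z-\bar x\|_\infty\le\varepsilon/2,\qquad\|\dot z-\dot{\bar x}\|_2^2\le\varepsilon/2 . \tag{5.5}$$
Thus $z(T)\subset U$. Theorem 4.1 shows that $\bar z_k\to z$ uniformly and gives selections $u_k$ of $F(t,z(t))$ with $\dot{\bar z}_k-u_k\to0$ a.e. Consequently $u_k\to\dot z$ weakly in $L^2$, and $\mathcal Iu_k\to z$ uniformly. Also $z(1)\in\Omega$, by (5.3), (5.5), and the choice of $\varepsilon$. Put
$$A_k:=\varphi\big(z(1)\big)+\int_0^1g(t,z,u_k)\,dt .$$
Lemma 2.3 gives $J_k[\bar z_k]=A_k+\gamma+o(1)$. By (5.4), $\limsup A_k+\gamma\le J[\bar x]$. It therefore remains to show that
$$J[\bar x]\le\limsup_{k\to\infty}A_k . \tag{5.6}$$

**Step 3: The case of a RILM.** By Mazur's lemma, some finite convex combinations $\sum_{i\ge k}\lambda_{ki}u_i$ converge to $\dot z$ a.e. Hence $z$ is feasible for $(R)$. Convexity and lower semicontinuity of $\widehat g$ in the velocity give
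$$\widehat g(t,z,\dot z)\le\liminf_{k\to\infty}\sum_{i\ge k}\lambda_{ki}\,g(t,z,u_i)\quad\text{a.e.}$$
Fatou's lemma, with the minorant $-m$, yields $\widehat J[z]\le\limsup A_k$. By (5.5), $z$ lies in the neighborhood (5.1), so $J[\bar x]\le\widehat J[z]$. This proves (5.6).

**Step 4: The case of a strong local minimizer with $\Omega=H$.** The quasitrajectories $(z,u_k)$ have vanishing defects, and $z(T)$ is compact in $U$. For large $k$, Theorem 3.3 gives trajectories $x_k$ with
$$\|x_k-z\|_\infty+\|\dot x_k-u_k\|_1\to0 .$$
They are feasible for $(P)$, and $\|x_k-\bar x\|_\infty<\varepsilon$ for large $k$ by (5.5). Hence, by Lemma 2.3, $J[\bar x]\le J[x_k]=A_k+o(1)$. This proves (5.6) and the theorem. □

**Remark 5.2. (Comparison with the Original Formulation)** As in the proof in [7], existence is obtained for large $k$. The other two conventions are needed for the following reasons.

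**(a)** *The knots cannot be arbitrary when $F$ is discontinuous in time.* Let $H=\Omega=\mathbb R$, $x_0=0$, $g=0$, $\varphi(x)=-2x$, and $\varepsilon=1$. Let $F(t,x)=\{0,1\}$ for rational $t$ and $F(t,x)=\{0\}$ otherwise. The only trajectory, ordinary or relaxed, is $\bar x=0$. On uniform partitions $J_k[z]=-z(1)$, and so $\bar z_k(1)\to1/2\ne\bar x(1)$.

**(b)** *The endpoint constraint.* In [7], (5.3) is written as $z(1)\in\Omega+\eta_k\mathbb B$. For large $k$ the two forms agree under (5.2) if $\dim H<\infty$ or $\Omega$ is convex. Steps 2–4 apply to either form without change, so the convergence assertions hold for both. Existence, however, can fail for the form in [7].

To see this, let $H=\mathbb R^2\times\ell^2$ and let $\{e_n\}$ be the standard basis of $\ell^2$. Take $x_0=0$, $g=0$, $\varphi(a,b,c)=-a$, and $F(t,x)=[-1,1]\times\{t\}\times\{0\}$. Let $\Omega$ be the closed set
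$$\Omega=\Big\{\big(0,\tfrac12-s,\,s(1+\tfrac1n)e_n\big)\ \Big|\ s\in[0,1],\ n\in\mathbb N\Big\}.$$
All feasible trajectories of $(P)$ and $(R)$ have cost zero, so $\bar x(t)=(0,t^2/2,0)$ is a RILM.

Whatever the partition, Euler polygons end at points $(a,\frac12-\beta_k,0)$, where $0<\beta_k\le\eta_k$ and $\beta_k$ depends only on the partition. The infimum of $(s-\beta_k)^2+s^2(1+1/n)^2$ over $s$ and $n$ equals $\beta_k^2/2$ and is not attained. So such an endpoint lies in $\Omega+\eta_k\mathbb B$ exactly when $a^2<\eta_k^2-\beta_k^2/2$.

For a given $a$, the least cost is $-a+a^2$ plus a constant. It is achieved by a constant first velocity component, and this polygon satisfies (5.2) for large $k$. The cost is strictly decreasing on the open interval of feasible $a$, so no minimizer exists.
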